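\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}

\title{Bounded matchings of hyperbolic-type point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that two hyperbolic-type point processes with the same intensity can be coupled, in a M\"obius-invariant way, so that one is obtained from the other by moving every particle a bounded distance. We determine the least possible bound up to universal constants, and asymptotically as the difference of the two Landau indices tends to infinity. The same holds for the Ginibre-type point processes. The method also matches the process filling finitely many Landau levels with a superposition of independent lowest-level processes. In particular, the polyanalytic Ginibre ensembles of a given order are bounded perturbations of the spectra of independent Ginibre matrices, uniformly in their size. When twice the magnetic field strength is an integer, the hyperbolic-type point process is a bounded perturbation of the singular locus of a Gaussian matrix-valued series.
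\end{abstract}
\maketitle

\section{Introduction}
Free fermions filling a closed subspace of an $L^2$-space form a determinantal point process, whose kernel is that of the orthogonal projection onto the subspace (\cite{Sos}, \cite{ShiTak}). For charged particles in a uniform magnetic field, the lowest Landau level gives processes which are also accessible by other means. In the plane, one gets the Ginibre process, a limit of spectra of Gaussian matrices. In the Poincar\'e disc, one gets the weighted Bergman processes, which for integer weights are zero sets of determinants of Gaussian series (\cite{Per-Vir}, \cite{Kri}).

The higher Euclidean levels give the Ginibre-type point processes of Shirai (\cite{Shi}) and the finite polyanalytic Ginibre ensembles of Haimi and Hedenmalm (\cite{Hai-Hed}). Demni and Lazag, who point out that the latter come with no random matrix model, attached to the $m$-th hyperbolic level at field strength $\nu$ the hyperbolic-type point process $\PP_m^{\nu}$ and found the asymptotics of its number variance in discs (\cite{DL}). Variances were studied in greater generality in \cite{APRT}, \cite{ABJ}, \cite{BB}, \cite{Laz}, and precise deviations for the number of particles in discs were obtained in \cite{FL}. The closest comparison between levels that we know is due to Haimi and Wennman (\cite{Hai-Wen}). They use raising operators to express the cumulants of smooth linear statistics of the polyanalytic ensembles through the Ginibre kernel, and deduce a central limit theorem. Their identities involve derivatives of the test functions and do not provide a coupling. As to transport, Wasserstein estimates for determinantal processes appear in \cite{DM} and \cite{LRY}, where the cost is averaged over particles and samples.

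The intensity of $\PP_m^{\nu}$ with respect to the hyperbolic area is $\alpha/\pi$, where $\alpha=2(\nu-m)-1>0$, so it does not change when $\nu$ and $m$ are raised together. We ask how far the particles must then be moved. Two independent samples cannot be matched within any fixed distance, since one may have a particle deep inside a hole of the other. We show nevertheless that under a suitable M\"obius-invariant coupling of the levels $n<m$ with the same $\alpha$, almost surely \emph{all} displacements are bounded by a constant. The least such constant lies between $\delta/5$ and $\pi\delta$, where
\begin{equation*}
\delta=\sum_{k=n+1}^m\frac{1}{\sqrt{4k(k+\alpha)}}
\end{equation*}
is the sum of the inverse square roots of the Landau energies met on the way. It is equivalent to $\delta$ as $m-n\to\infty$, uniformly in $\alpha$ and $n$. We also show that the process filling finitely many levels is a bounded perturbation of a superposition of \emph{independent} lowest-level processes, without claiming that our bound is sharp in that case. Up to a bounded displacement, this gives a random matrix model for the ensembles of \cite{Hai-Hed}, and a Gaussian analytic model for $\PP_m^{\nu}$ when $2\nu$ is an integer. For a fixed number of Euclidean levels, it also gives a large deviation principle for the empirical measure and the leading asymptotics of hole probabilities of bounded convex domains.

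To build the couplings, we attach a unit tangent vector to each particle, in such a way that the process remains determinantal, and run the geodesic flow for a short time. We then resample the vectors and repeat. The lifted processes are defined by windows in a group representation, as in \cite{APRT}, \cite{AGR}, \cite{ABJ}. The flow acts on windows through the classical splitting of its generator into raising and lowering operators (\cite{GK}). What remains is to steer one basis vector to another, a problem familiar in quantum control: our quarter turns resemble the pulses of \cite{LE}, and our travelling wave resembles the state transfer along spin chains considered in \cite{MMGC}. The lower bound starts from the diagonalization of radial statistics, which goes back to Kostlan (\cite{Kos}).

Section 2 develops the construction in the plane, in a form which carries over to the disc. Section 3 contains the main result. Section 4 deals with several hyperbolic levels and with Gaussian series.

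\section{The Ginibre-type point process and Ginibre matrices}
Let $E$ be the Euclidean plane or the Poincar\'e disc, with distance $d$ and area measure $\lambda_0$, and let $G$ be its group of orientation-preserving isometries. Configurations are locally finite point measures, with the vague topology. We write $N_B$ for the number of particles in $B$ and $\PP*\PP'$ for the law of the superposition of two independent samples. Inner products are linear in the first variable, and $0\in\mathbb{N}$.

\begin{defi}
A matching of range $R$ between two point processes $\PP,\PP'$ on $E$ is a point process on $\{(z,w)\in E^2:\ d(z,w)\le R\}$ whose two projections have laws $\PP$ and $\PP'$. It is invariant if its law is preserved by the diagonal action of $G$. We denote by $W(\PP,\PP')$ the infimum of the ranges of all matchings, and by $W^G(\PP,\PP')\geq W(\PP,\PP')$ the infimum over the invariant ones.
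\end{defi}

\begin{pro}\label{metric}
If $\PP'$ is simple, then $W(\PP,\PP'')\le W(\PP,\PP')+W(\PP',\PP'')$. If $\PP'_q\to\PP'$ weakly and $\liminf_q W(\PP,\PP'_q)\le R<\infty$, then $\PP$ and $\PP'$ have a matching of range $R$. Both statements also hold for $W^G$ and invariant matchings.
\end{pro}
\begin{proof}
Sample $Y$ from $\PP'$, sample two given matchings independently conditionally on $Y$, and compose them. If both are invariant, their conditional laws are equivariant by uniqueness of disintegration, so the composition is invariant.

For the second statement, take along a subsequence matchings of ranges $R_q$ with $\limsup R_q\le R$. They are tight, since their first projections have a fixed law. The two projections are proper maps on $\{d\le \sup R_q\}$, hence act continuously on configurations. Any limit point is therefore a matching of range $R$, and invariance passes to the limit.
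\end{proof}

We shall use the following standard facts (\cite{Sos}, \cite{ShiTak}). Let $V$ be an isometry from a Hilbert space into $L^2(\Omega)$, where $\Omega$ is a locally compact Polish space with a Radon measure, and assume that ${\bf 1}_BV$ is Hilbert--Schmidt for every compact $B$. Then the projection $VV^*$ defines a determinantal process $X$, and
\begin{equation}\label{Fred}
\mathbb{E}\prod_{x\in X}(1+\varphi(x))=\det(I+V^*\varphi V)
\end{equation}
for bounded compactly supported $\varphi$. By monotone convergence, \eqref{Fred} also holds for bounded $\varphi\geq0$ integrable against the intensity.

Now let $E=\mathbb{C}$. The complex Hermite polynomials
\begin{equation*}
h_{i,j}(z)=\frac{1}{\sqrt{i!\,j!}}\left(\frac{\partial}{\partial z}-\overline{z}\right)^jz^i,\qquad i,j\in\mathbb{N},
\end{equation*}
are orthonormal in $L^2(\mathbb{C},e^{-|z|^2}dz/\pi)$, and for fixed $j$ they span the $j$-th Landau eigenspace. For a finite nonempty set $J\subset\mathbb{N}$ and $1\le N\le\infty$, let $\PP_{J,N}$ be the determinantal process of the closed span of $\{h_{i,j}:\ i<N,\ j\in J\}$. Thus $\PP_n:=\PP_{\{n\},\infty}$ is the Ginibre-type point process. For finite $N$, the choice $J=\{0,\dots,q-1\}$ gives the ensembles of \cite{Hai-Hed} up to a dilation, and $\PP_{\{0\},N}$ is the law of the spectrum of an $N\times N$ matrix with independent standard complex Gaussian entries.

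\begin{teo}\label{teoflat}
For every finite nonempty $J\subset\mathbb{N}$ and every $1\le N\le\infty$,
\begin{equation*}
W\left(\PP_{J,N},\ \PP_{\{0\},N}^{\,*|J|}\right)\le\pi\sum_{j\in J}\sqrt{j}.
\end{equation*}
If $N=\infty$, the same bound holds for $W^G$.
\end{teo}

To prepare the proof, set $\tau_z(\zeta)=\zeta+z$ and write $g=(z,\theta)$ for the isometry $\zeta\mapsto\tau_z(e^{\ii\theta}\zeta)$. The measure $dg=\lambda_0(dz)d\theta/2\pi$ is left and right invariant. The subgroup $\gamma_t=\tau_t$, $t\in\mathbb{R}$, satisfies $d(0,\gamma_t(0))=|t|$, and $g\mapsto g\gamma_t$ is the geodesic flow. For each $j$, let $\HH_j$ be a copy of the Fock space, with orthonormal basis $e_k=\zeta^k/\sqrt{k!}$, and set
\begin{equation}\label{rep}
U_j(g)f=\kappa_z\cdot\big((g^{-1})'\big)^{-j}\cdot f\circ g^{-1},\qquad g=(z,\theta),\quad f\in\HH_j,
\end{equation}
where $\kappa_z(\zeta)=e^{\overline{z}\zeta-|z|^2/2}$. With $a_{j,k}=k$ and $\rho_j=1/\pi$, the following properties hold.
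\begin{itemize}
\item[(R1)] The $U_j(g)$ are unitary and $U_j(g)U_j(h)=\omega(g,h)U_j(gh)$, where the unimodular scalar $\omega(g,h)$ does not depend on $j$. Moreover, $U_j(z,\theta)e_k=e^{-\ii(k-j)\theta}U_j(\tau_z)e_k$.
\item[(R2)] $U_j(\gamma_t)=e^{tA}$ is a strongly continuous unitary group, and $Ae_k=\sqrt{a_{j,k+1}}\,e_{k+1}-\sqrt{a_{j,k}}\,e_{k-1}$, with $a_{j,0}=0$.
\item[(R3)] For $f,u\in\HH_j$ and $f',u'\in\HH_{j'}$,
\begin{equation*}
\sqrt{\rho_j\rho_{j'}}\int_G\langle f,U_j(g)u\rangle\overline{\langle f',U_{j'}(g)u'\rangle}\,dg=\begin{cases}\langle f,f'\rangle\langle u',u\rangle&\text{if } j=j',\\ 0&\text{otherwise.}\end{cases}
\end{equation*}
\end{itemize}
Indeed, the $U_j(\tau_z)$ are the Weyl operators and $A=\zeta-d/d\zeta$. For $u=e_k$ and $u'=e_{k'}$, the integral over $\theta$ in (R3) forces $k-j=k'-j'$, and the integral over $z$ is Moyal's identity (\cite{Fol}), which forces $k=k'$. The next three propositions use nothing else about the $U_j$, so they will remain valid in the disc.

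\begin{defi}
A window is a family $u=(u_{j,s})_{j\in J,\,s\in\mathbb{N}}$ of vectors $u_{j,s}\in\HH_j$, vanishing for all but finitely many labels $s$, such that $\sum_s\|u_{j,s}\|^2=1$ for every $j$. Its components of weight $l\in\mathbb{Z}$ are
\begin{equation*}
u_j[l]:=\big(\langle u_{j,s},e_{j+l}\rangle\big)_{s\in\mathbb{N}}\in\ell^2(\mathbb{N}),\qquad j\in J,
\end{equation*}
where $e_k=0$ for $k<0$. We use the norm $\|u\|^2=\sum_{j,s}\|u_{j,s}\|^2$, and $A$ acts on each $u_{j,s}$ separately.
\end{defi}

Let $\mathcal{F}=\bigoplus_{j\in J}\overline{\mathrm{span}}\{e_i:\ i<N\}\subset\bigoplus_{j\in J}\HH_j$. By (R3),
\begin{equation*}
V_uf(g,s):=\sum_{j\in J}\sqrt{\rho_j}\,\langle f_j,U_j(g)u_{j,s}\rangle
\end{equation*}
defines an isometry from $\mathcal{F}$ into $L^2(G\times\mathbb{N})$. We view functions on $E$ as functions on $G\times\mathbb{N}$ through the map $(g,s)\mapsto g(0)$. For compact $B\subset E$, Bessel's inequality gives
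\begin{equation}\label{HS}
\|{\bf 1}_BV_u\|_{HS}^2\le\lambda_0(B)\,\|u\|^2\max_j\rho_j .
\end{equation}
Hence $V_uV_u^*$ defines a determinantal process $\Xi_u$ on $G\times\mathbb{N}$. Let $\QQ_u$ be the law of its image in $E$. This image is simple, because its second correlation measure is absolutely continuous. By \eqref{Fred}, $\QQ_u$ is determined by the operators $T_u(\varphi):=V_u^*\varphi V_u$. If $N=\infty$, the kernel of $\Xi_u$ is
\begin{equation}\label{kernel}
\big((g,s),(h,s')\big)\mapsto\sum_{j\in J}\rho_j\langle U_j(h)u_{j,s'},U_j(g)u_{j,s}\rangle .
\end{equation}
Left translation by $g_0$ multiplies it by $\omega(g_0,g)\overline{\omega(g_0,h)}$, which leaves the correlation functions unchanged. So $\Xi_u$ is left invariant in that case.

\begin{pro}\label{moves}
Let $u,v$ be windows.
\begin{itemize}
\item[(a)] If $\langle u_j[l],u_{j'}[l]\rangle=\langle v_j[l],v_{j'}[l]\rangle$ for all $j,j',l$, then $\QQ_u=\QQ_v$.
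\item[(b)] $W(\QQ_u,\QQ_{e^{tA}u})\le|t|$, and the same holds for $W^G$ if $N=\infty$.
\item[(c)] The map $u\mapsto\QQ_u$ is continuous from the norm topology to the weak topology.
\end{itemize}
\end{pro}
\begin{proof}
By (R1) and Parseval's identity in $\theta$,
\begin{equation}\label{Toep}
\langle T_u(\varphi)f,f\rangle=\sum_{l\in\mathbb{Z}}\sum_{j,j'\in J}\sqrt{\rho_j\rho_{j'}}\,\langle u_{j'}[l],u_j[l]\rangle\int_E\varphi(z)\langle f_j,U_j(\tau_z)e_{j+l}\rangle\overline{\langle f_{j'},U_{j'}(\tau_z)e_{j'+l}\rangle}\,\lambda_0(dz),
\end{equation}
which proves (a).

Next, $V_{e^{tA}u}f(g,s)=\overline{\omega(g,\gamma_t)}\,V_uf(g\gamma_t,s)$. Since $dg$ is right invariant, $\Xi_{e^{tA}u}$ is distributed as the image of $\Xi_u$ under $(g,s)\mapsto(g\gamma_{-t},s)$. The pairs $(g(0),g\gamma_{-t}(0))$, $(g,s)\in\Xi_u$, thus form a matching of range $|t|$. It is invariant when $\Xi_u$ is left invariant. This proves (b).

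Finally, $V_u$ is antilinear in $u$ and \eqref{HS} also applies to $u-v$. For bounded compactly supported $\varphi$, the map $u\mapsto T_u(\varphi)$ is therefore continuous in trace norm. By \eqref{Fred} the Laplace functionals are continuous in $u$, which gives (c).
\end{proof}

Alternating (a) and (b) lets us tune the entries of $A$. A \emph{control} is a bounded real family $c=(c_{l,s})_{l\in\mathbb{Z},s\in\mathbb{N}}$. We denote by $A_c$ the operator acting on the $(j,s)$ entry of a window by
\begin{equation*}
e_k\mapsto c_{k+1-j,s}\sqrt{a_{j,k+1}}\,e_{k+1}-c_{k-j,s}\sqrt{a_{j,k}}\,e_{k-1}.
\end{equation*}
Thus $c_{l,s}$ governs the exchange between the weights $l-1$ and $l$ within the label $s$.

\begin{pro}\label{control}
Let $u(t)$, $t\in[t_-,t_+]$, be a $C^1$ path of windows involving only finitely many labels and basis vectors. Suppose that $u'(t)=A_{c(t)}u(t)$, where $t\mapsto c(t)$ is continuous for the supremum norm. Then
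\begin{equation*}
W(\QQ_{u(t_-)},\QQ_{u(t_+)})\le\int_{t_-}^{t_+}\|c(t)\|_{\infty}\,dt,
\end{equation*}
and the same holds for $W^G$ if $N=\infty$.
\end{pro}
\begin{proof}
Given a control $c$, set $b=\|c\|_\infty$ and choose real numbers $\psi_{l,s}$ with $c_{l,s}=b\cos(\psi_{l,s}-\psi_{l-1,s})$. Let $D$ multiply the coordinates of weight $l$ and label $s$ by $e^{\ii\psi_{l,s}}$. Then
\begin{equation*}
A_c=\frac b2\left(DAD^{-1}+D^{-1}AD\right).
\end{equation*}
The unitary operator
\begin{equation*}
Q_{c,\varepsilon}:=De^{\varepsilon bA/2}D^{-2}e^{\varepsilon bA/2}D
\end{equation*}
maps windows to windows. By Proposition \ref{moves}(a), $D$ does not change the process. So Propositions \ref{metric} and \ref{moves}(b) give $W(\QQ_v,\QQ_{Q_{c,\varepsilon}v})\le\varepsilon b$ for every window $v$.

The operator $D$ is diagonal, $A$ is tridiagonal, and $\|e^{tA}v-v-tAv\|\le t^2\|A^2v\|/2$. Hence, uniformly in $t$,
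\begin{equation*}
Q_{c(t),\varepsilon}u(t)=u(t)+\varepsilon A_{c(t)}u(t)+O(\varepsilon^2)=u(t+\varepsilon)+o(\varepsilon).
\end{equation*}
Take $\varepsilon=(t_+-t_-)/q$ and $t_i=t_-+i\varepsilon$, and define $v_0=u(t_-)$ and $v_{i+1}=Q_{c(t_i),\varepsilon}v_i$. By unitarity,
\begin{equation*}
\|v_{i+1}-u(t_{i+1})\|\le\|v_i-u(t_i)\|+o(\varepsilon),
\end{equation*}
so $v_q\to u(t_+)$ as $q\to\infty$. Since $W(\QQ_{v_0},\QQ_{v_q})\le\varepsilon\sum_{i<q}\|c(t_i)\|_\infty$, we conclude by Propositions \ref{moves}(c) and \ref{metric}. When $N=\infty$, every step applies to $W^G$.
\end{proof}

Let $u^{\uparrow}$ and $u^{\downarrow}$ be the windows carried by the label $0$, with $u^{\uparrow}_{j,0}=e_j$ and $u^{\downarrow}_{j,0}=e_0$. All the entries of $u^{\uparrow}$ have weight $0$. Those of $u^{\downarrow}$ have the distinct weights $-j$, so \eqref{Toep} has no cross terms:
\begin{equation}\label{split}
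\langle T_{u^{\downarrow}}(\varphi)f,f\rangle=\sum_{j\in J}\rho_j\int_E\varphi(z)\,|\langle f_j,U_j(\tau_z)e_0\rangle|^2\lambda_0(dz).
\end{equation}
The determinant in \eqref{Fred} then factorizes, and $\QQ_{u^{\downarrow}}$ is a superposition of $|J|$ independent processes.

\begin{pro}\label{lower}
We have
\begin{equation*}
W(\QQ_{u^{\uparrow}},\QQ_{u^{\downarrow}})\le\sum_{j\in J}\sum_{k=1}^j\frac{\pi}{2\sqrt{a_{j,k}}},
\end{equation*}
and the same holds for $W^G$ if $N=\infty$.
\end{pro}
\begin{proof}
Let $u$ be a window involving finitely many basis vectors. For $j\in J$ and $l\le 0$ with $k:=j+l\geq1$, we define an operation $O_{j,l}$ in two steps.

First, shift the labels of all the components $u_{j'}[l]$, $j'\in J$, by the same large integer. They are then carried by a finite set $S$ of labels used at no other weight. By Proposition \ref{moves}(a), the process is unchanged.

Second, apply during the time $\pi/(2\sqrt{a_{j,k}})$ the constant control equal to $1$ on $\{l\}\times S$ and to $0$ elsewhere. For $s\in S$ and $j'+l\geq1$, it rotates the plane spanned by $e_{j'+l}$ and $e_{j'+l-1}$ in the $(j',s)$ entry at angular speed $\sqrt{a_{j',j'+l}}$. It fixes everything else. The labels in $S$ initially carry nothing at weight $l-1$, so each $u_{j'}[l]$ is multiplied by a cosine and the mass it loses goes to weight $l-1$. For $j'=j$ the cosine is zero. By Proposition \ref{control}, $O_{j,l}$ moves the process by at most $\pi/(2\sqrt{a_{j,k}})$.

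Start from $u^{\uparrow}$. For $l=0,-1,\dots,1-\max J$ in turn, apply $O_{j,l}$ once for each $j\in J$ with $j+l\geq1$. A component of weight $l$ which has been annihilated remains zero. By induction, after stage $l$ the $j$-th entry is carried by the single weight $\max(l-1,-j)$. At the end it is carried by the weight $-j$, so the process is $\QQ_{u^{\downarrow}}$ by Proposition \ref{moves}(a). Adding the costs gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teoflat}]
Expanding $\kappa_z(\zeta)(\zeta-z)^j$ in powers of $\zeta$ gives $\langle e_i,U_j(z,\theta)e_j\rangle=e^{-|z|^2/2}h_{i,j}(z)$. Hence $\QQ_{u^{\uparrow}}=\PP_{J,N}$. The $j$-th term of \eqref{split} is $\int\varphi|f_j|^2e^{-|z|^2}dz/\pi$, so $\QQ_{u^{\downarrow}}=\PP_{\{0\},N}^{\,*|J|}$. It remains to use Proposition \ref{lower} and $\sum_{k=1}^jk^{-1/2}\le2\sqrt j$.
\end{proof}

Since the displacement is bounded almost surely, the matching also transfers estimates of rare events. We recall two such estimates. By \cite{PH}, the empirical measure of a sample of $\PP_{\{0\},N}$ divided by $\sqrt N$ satisfies a large deviation principle for the weak topology, with speed $N^2$ and convex good rate function
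\begin{equation*}
I(\mu)=\iint\log\frac1{|z-w|}\mu(dz)\mu(dw)+\int|z|^2\mu(dz)-\frac34 .
\end{equation*}
By \cite[Theorem 6]{AR} and scaling, the limit $c(B):=-\lim_{r\to\infty}r^{-4}\log\PP_0(N_{rB}=0)$ exists for every nonempty bounded convex open set $B$.

\begin{cor}
Fix $q\geq1$.
\begin{itemize}
\item[(i)] If $|J_N|=q$ and $\max J_N=o(N)$, then the empirical measure of a sample of $\PP_{J_N,N}$ divided by $\sqrt N$ satisfies a large deviation principle with speed $N^2$ and rate function $qI$.
\item[(ii)] If $|J|=q$ and $B$ is a nonempty bounded convex open set, then $r^{-4}\log\PP_{J,\infty}(N_{rB}=0)\to-q\,c(B)$ as $r\to\infty$.
\end{itemize}
\end{cor}
\begin{proof}
The average of $q$ independent Ginibre empirical measures satisfies a large deviation principle with rate $\inf\{\sum_iI(\mu_i):\ \sum_i\mu_i=q\mu\}$, which equals $qI(\mu)$ by convexity. Theorem \ref{teoflat} couples this average with the measure in (i) so that their bounded-Lipschitz distance is almost surely at most $\pi q\sqrt{\max J_N/N}\to0$. They are thus exponentially equivalent, and (i) follows (\cite[Section 4.2]{DZ}).

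For (ii), we may assume that $0\in B$ by stationarity. Choose $r_0$ such that $r_0B$ contains the closed disc of radius $\pi\sum_{j\in J}\sqrt j$ about the origin. Since $rB+r_0B=(r+r_0)B$, the matching gives, for $r>r_0$,
\begin{equation*}
\PP_0(N_{(r+r_0)B}=0)^q\le\PP_{J,\infty}(N_{rB}=0)\le\PP_0(N_{(r-r_0)B}=0)^q .\qedhere
\end{equation*}
\end{proof}

\section{The distance between hyperbolic-type point processes}
From now on $E=\mathbb{D}$, with the conventions of \cite{DL}: the metric is $|dz|/(1-|z|^2)$ and $\lambda_{\nu}(dz)=(1-|z|^2)^{2\nu-2}dz$. For $m\in\mathbb{N}$ with $2(\nu-m)-1>0$, the hyperbolic Landau level $\epsilon_m^{\nu}=4m(2\nu-m-1)$ has the reproducing kernel
\begin{equation}\label{Gm}
G_m^{\nu}(z,w)=\frac{2(\nu-m)-1}{\pi}\,\frac{\cosh^{2m}d(z,w)}{(1-z\overline{w})^{2\nu}}\,P_m^{(0,2(\nu-m)-1)}\left(1-2\tanh^2d(z,w)\right)
\end{equation}
in $L^2(\mathbb{D},\lambda_\nu)$, where $P_m^{(0,\cdot)}$ is a Jacobi polynomial. The corresponding determinantal process is $\PP_m^{\nu}$. Given $\alpha>0$, the processes with intensity $\alpha\lambda_0/\pi$ are the $\PP_k^{\nu_k}$, $k\in\mathbb{N}$, where $\nu_k:=k+(\alpha+1)/2$. For $k\geq 1$ and $n<m$, set
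\begin{equation*}
a_k:=k(k+\alpha),\qquad w_k:=\frac{1}{2\sqrt{a_k}}=\frac1{\sqrt{\epsilon_k^{\nu_k}}},\qquad\delta_{n,m}:=\sum_{k=n+1}^mw_k,
\end{equation*}
and put $a_0=0$. Note that $w_k$ decreases while $kw_k$ increases.

\begin{pro}\label{bounds}
Let $\alpha>0$ and $0\le n<m$. For every integer $L\geq3$,
\begin{equation}\label{UB}
W^G(\PP_m^{\nu_m},\PP_n^{\nu_n})\le\min\left\{\pi\delta_{n,m},\ \frac{\delta_{n,m}+Lw_{n+1}}{(1-2/L)^2}\right\},
\end{equation}
and for every integer $L\geq1$,
\begin{equation}\label{LB}
W(\PP_m^{\nu_m},\PP_n^{\nu_n})\geq\frac{\delta_{n,m}-(L-1)w_{n+1}}{\left(1+L^{-1/2}\right)\left(1+\frac32L^{-1/2}\right)}.
\end{equation}
\end{pro}

These estimates lead to our main result.

\begin{teo}\label{main}
Two hyperbolic-type point processes $\PP_m^{\nu}$ and $\PP_n^{\nu'}$ have an invariant matching of finite range if and only if $\nu-m=\nu'-n$. In that case, if $n<m$ and $\alpha=2(\nu-m)-1$, then
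\begin{equation*}
\frac15\,\delta_{n,m}\le W(\PP_m^{\nu},\PP_n^{\nu'})\le W^G(\PP_m^{\nu},\PP_n^{\nu'})\le\pi\,\delta_{n,m},
\end{equation*}
and, uniformly in $\alpha>0$ and $n\geq0$,
\begin{equation*}
W(\PP_m^{\nu},\PP_n^{\nu'})\sim W^G(\PP_m^{\nu},\PP_n^{\nu'})\sim\delta_{n,m},\qquad m-n\to\infty.
\end{equation*}
\end{teo}

We first place the disc in the framework of Section 2, with $N=\infty$. Fix $\nu>1/2$ and set
\begin{equation*}
\tau_z(\zeta)=\frac{\zeta+z}{1+\overline{z}\zeta},\qquad\gamma_t=\tau_{\tanh t},\qquad\kappa_z(\zeta)=\frac{(1-|z|^2)^{\nu}}{(1-\overline{z}\zeta)^{2\nu}}.
\end{equation*}
Again $dg$ is left and right invariant and $d(0,\gamma_t(0))=|t|$. For $j\in\mathbb{N}$ with $\alpha_j:=2(\nu-j)-1>0$, let $\HH_j$ be the weighted Bergman space with orthonormal basis $e_k=\sqrt{(\alpha_j+1)_k/k!}\,\zeta^k$, and define $U_j$ by \eqref{rep}. Then (R1)--(R3) hold with
\begin{equation*}
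a_{j,k}=k(k+\alpha_j),\qquad\rho_j=\alpha_j/\pi.
\end{equation*}
For (R1), the factor $((g^{-1})')^{-j}$ is a cocycle by the chain rule. The factor $\kappa_z$ is holomorphic with modulus $|(g^{-1})'|^{\nu}$, so it is a cocycle up to a unimodular constant, which does not involve $j$. Unitarity follows from a change of variables. For (R2), differentiation gives $Af=(\alpha_j+1)\zeta f+(\zeta^2-1)f'$. As to (R3), up to a common scalar factor the $U_j$ are the holomorphic discrete series representations of the universal cover of $G$ with lowest weights $\nu-j$. These are irreducible, pairwise inequivalent and square integrable modulo the center, and they have the same central character (\cite{Bar}, \cite{Puk}). So (R3) is Schur's orthogonality relation, the constant being fixed by
\begin{equation*}
\int_G|\langle e_0,U_j(g)e_0\rangle|^2dg=\int_{\mathbb{D}}(1-|z|^2)^{\alpha_j-1}dz=\frac{\pi}{\alpha_j}.
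\end{equation*}

We also need the coherent state description of the Landau levels (see \cite{Mou}, \cite{ABJ}), which we check in our notation. We have
\begin{equation}\label{explicit}
U_j(\tau_z)\zeta^k=(1-|z|^2)^{(\alpha_j+1)/2}\,(\zeta-z)^k(1-\overline{z}\zeta)^{-\alpha_j-1-k}.
\end{equation}
For $k=j$, extracting the coefficient of $\zeta^j$ yields
\begin{equation*}
\langle U_j(\tau_z)e_j,e_j\rangle=(1-|z|^2)^{\nu-j}\,{}_2F_1(-j,j+\alpha_j+1;1;|z|^2)=(1-|z|^2)^{\nu-j}P_j^{(0,\alpha_j)}(1-2|z|^2).
\end{equation*}
By (R1), $\langle U_j(\tau_w)e_j,U_j(\tau_z)e_j\rangle$ is this function evaluated at $\tau_z^{-1}(w)$, times a phase independent of $j$. For $j=0$ the inner product equals $(1-|z|^2)^{\nu}\kappa_w(z)$, which determines the phase. Comparing with \eqref{Gm}, we get
\begin{equation}\label{coh}
\rho_j\langle U_j(\tau_w)e_j,U_j(\tau_z)e_j\rangle=(1-|z|^2)^{\nu}(1-|w|^2)^{\nu}G_j^{\nu}(z,w).
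\end{equation}

\begin{proof}[Proof of Proposition \ref{bounds}]
Take $\nu=\nu_m$, $J=\{m\}$ and a single label, so that a window is a unit vector of $\HH_m$. By \eqref{explicit}, the operator $U(z):=U_m(\tau_z)$ depends only on $\alpha$ and $z$. Formula \eqref{Toep} reads
\begin{equation}\label{Tk}
\langle T_{e_k}(\varphi)f,f\rangle=\frac{\alpha}{\pi}\int_{\mathbb{D}}\varphi(z)\,|\langle f,U(z)e_k\rangle|^2\lambda_0(dz).
\end{equation}
Together with \eqref{coh}, applied with the field $\nu_k$ and $j=k$, this shows that $\QQ_{e_k}=\PP_k^{\nu_k}$ for every $k$. We write $c_k$ for the control between $e_{k-1}$ and $e_k$.

\medskip
\noindent\emph{Upper bound.} The control with $c_k=1$ and all other entries zero turns $e_{k-1}$ into $e_k$ in time $\pi w_k$. By Proposition \ref{control}, this gives the bound $\pi\delta_{n,m}$.

For the second bound we move a wave spread over about $L$ levels. Let $h$ be the probability density on $\mathbb{R}$ proportional to $x_+^4(L-x)_+^4$, and let $H$ be its distribution function. We claim that
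\begin{equation}\label{wave}
(1-2/L)^4h(x)^2\le\big(H(x+1)-H(x)\big)\big(H(x)-H(x-1)\big),\qquad x\in\mathbb{R}.
\end{equation}
By symmetry, we may assume that $0<x\le L/2$. Then $L-y\geq L-x$ for $y\in[x-1,x]$, and $L-y\geq(1-2/L)(L-x)$ for $y\in[x,x+1]$. So it suffices to show that
\begin{equation*}
\big((x+1)^5-x^5\big)\big(x^5-(x-1)_+^5\big)\geq25x^8 .
\end{equation*}
For $x\le1$, the first factor is at least $26x^3$ and the second is $x^5$. For $x\geq1$, the product equals $25x^8+10x^4-5x^2+1$. This proves \eqref{wave}.

For $t\in[n+1,m+L]$, set $F_n=1$, $F_{m+1}=0$ and $F_k(t)=H(t-k)$ for $n<k\le m$. Let
\begin{equation*}
p_k:=F_k-F_{k+1},\qquad u(t):=\sum_{k=n}^m\sqrt{p_k(t)}\,e_k .
\end{equation*}
This is a path of unit vectors from $e_n$ to $e_m$. Define
\begin{equation*}
c_k(t):=\frac{w_k\,h(t-k)}{\sqrt{p_{k-1}(t)p_k(t)}}\qquad\text{if } n<k\le m\text{ and } k<t<k+L,
\end{equation*}
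and $c_k(t):=0$ otherwise. Where $p_k$ becomes or ceases to be zero, it vanishes exactly to order five. Hence $u$ is $C^1$, and $c_k$ is continuous, since it vanishes to order $3/2$ at both ends of its support. If $p_k(t)>0$, the $k$-th coordinate of $A_{c(t)}u(t)$ is
\begin{equation*}
c_k\sqrt{a_kp_{k-1}}-c_{k+1}\sqrt{a_{k+1}p_{k+1}}=\frac{F_k'-F_{k+1}'}{2\sqrt{p_k}}=(\sqrt{p_k})' .
\end{equation*}
If $p_k(t)=0$, then $c_k$, $c_{k+1}$ and $(\sqrt{p_k})'$ all vanish at $t$. Thus $u'=A_cu$.

Since $p_k(t)\geq H(t-k)-H(t-k-1)$ for $n\le k\le m$, inequality \eqref{wave} gives $0\le c_k\le(1-2/L)^{-2}w_k{\bf 1}_{[k,k+L]}$. As $w_k$ decreases,
\begin{equation*}
\int_{n+1}^{m+L}\|c(t)\|_\infty\,dt\le(1-2/L)^{-2}\Big(Lw_{n+1}+\sum_{k=n+2}^mw_k\Big).
\end{equation*}
Proposition \ref{control} now yields \eqref{UB}.

\medskip
\noindent\emph{Lower bound.} Set $\Lambda=a_L/L=L+\alpha$, let $p>1$ solve $p(p-1)=\Lambda$, and let
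\begin{equation*}
\varphi(z):=(1-|z|^2)^p=\cosh^{-2p}d(0,z).
\end{equation*}
This function is $\lambda_0$-integrable and $\log\varphi$ is $2p$-Lipschitz. Let $\mathcal{L}=(1-|z|^2)^2\partial\overline{\partial}$, which is one quarter of the Laplace--Beltrami operator. Then $\mathcal{L}\varphi=(\Lambda+\chi)\varphi$, where $\chi=-p^2(1-|z|^2)$ is bounded and tends to zero at infinity. Put
\begin{equation*}
\sigma_{i,k}(z):=\frac{\alpha}{\pi}|\langle e_i,U(z)e_k\rangle|^2,\qquad\beta_{i,k}:=\int_{\mathbb{D}}\varphi\,\sigma_{i,k}\,d\lambda_0>0.
\end{equation*}
By \eqref{explicit}, $\langle e_i,U(z)e_k\rangle$ is a radial function times $e^{\ii(i-k)\arg z}$. So the operator \eqref{Tk} is diagonal, and \eqref{Fred} gives, under $\PP_k^{\nu_k}$,
\begin{equation}\label{prod}
\mathbb{E}\prod_{x\in X}(1+M\varphi(x))=\prod_{i\geq0}(1+M\beta_{i,k})<\infty,\qquad M>0.
\end{equation}

We next find the behaviour of $\beta_{i,k}$ as $i\to\infty$. For $g=(z,\theta)$, we have
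\begin{equation*}
\sigma_{i,k}(g\gamma_t(0))=\frac{\alpha}{\pi}|\langle e_i,U_m(g)e^{tA}e_k\rangle|^2 .
\end{equation*}
Differentiate twice at $t=0$ and average over $\theta$. The left side gives $2\mathcal{L}\sigma_{i,k}(z)$. On the right side, the products involving two different basis vectors disappear by (R1), and $\langle A^2e_k,e_k\rangle=-a_k-a_{k+1}$. We obtain
\begin{equation*}
\mathcal{L}\sigma_{i,k}=a_{k+1}(\sigma_{i,k+1}-\sigma_{i,k})-a_k(\sigma_{i,k}-\sigma_{i,k-1}),
\end{equation*}
a hyperbolic counterpart of the reduction used in \cite{Hai-Wen}. Now $\sigma_{i,k}$ is $(1-|z|^2)^{\alpha+1}$ times a polynomial, so we may integrate against $\varphi$ and apply Green's formula without boundary terms:
\begin{equation}\label{rec}
a_{k+1}(\beta_{i,k+1}-\beta_{i,k})-a_k(\beta_{i,k}-\beta_{i,k-1})=\Lambda\beta_{i,k}+\int_{\mathbb{D}}\chi\varphi\,\sigma_{i,k}\,d\lambda_0 .
\end{equation}
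For $z$ in a compact set, the functions \eqref{explicit} are holomorphic and uniformly bounded in a fixed disc of radius larger than one. Hence $\sigma_{i,k}$ decays exponentially in $i$, uniformly on compact sets. On the other hand, $\beta_{i,0}=\mathrm{B}(i+1,\alpha+p)/\mathrm{B}(i+1,\alpha)$ is of order $i^{-p}$, where $\mathrm{B}$ is the Beta function. Since $\chi$ vanishes at infinity, the last term of \eqref{rec} is $o(\beta_{i,k}+\beta_{i,0})$. By induction on $k$, the limits $S_k:=\lim_{i\to\infty}\beta_{i,k}/\beta_{i,0}$ exist and satisfy
\begin{equation}\label{Sk}
S_0=1,\qquad a_k(S_k-S_{k-1})=\Lambda(S_0+\dots+S_{k-1}),\quad k\geq 1.
\end{equation}
In particular, they increase with $k$.

Suppose that $\PP_m^{\nu_m}$ and $\PP_n^{\nu_n}$ have a matching of range $R$. Matched particles satisfy $\varphi(x)\le e^{2pR}\varphi(y)$, so \eqref{prod} implies
\begin{equation*}
\sum_{i\geq0}\log\frac{1+M\beta_{i,m}}{1+Me^{2pR}\beta_{i,n}}\le0,\qquad M>0.
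\end{equation*}
As $M\to\infty$, the $i$-th term tends to $\log(\beta_{i,m}/\beta_{i,n})-2pR$. If we had $S_m/S_n>e^{2pR}$, then beyond some fixed index all the terms would be nonnegative and their limits would be bounded away from zero. By Fatou's lemma the sum would tend to $+\infty$, a contradiction. Therefore
\begin{equation}\label{RS}
R\geq\frac1{2p}\sum_{k=n+1}^m\log\frac{S_k}{S_{k-1}}.
\end{equation}

It remains to estimate these ratios. Set $b_k=\sqrt{\Lambda/a_k}=2\sqrt{\Lambda}\,w_k$ and $x_k=(S_0+\dots+S_{k-1})/S_{k-1}$. By \eqref{Sk},
\begin{equation*}
\frac{S_k}{S_{k-1}}=1+b_k^2x_k,\qquad x_1=1,\qquad x_{k+1}=1+\frac{x_k}{1+b_k^2x_k}.
\end{equation*}
We claim that $x_k\geq y_k:=k/(1+kb_k)$. This is clear for $k=1$. If it holds for $k$, then, since $b_ky_k<1$ and $kb_k$ increases,
\begin{equation*}
x_{k+1}\geq1+\frac{y_k}{1+b_k^2y_k}\geq1+y_k-b_k^2y_k^2\geq1+y_k-b_ky_k=\frac{k+1}{1+kb_k}\geq y_{k+1}.
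\end{equation*}
Using $\log(1+t)\geq t/(1+t/2)$ for $t\geq0$, we deduce that
\begin{equation*}
\log\frac{S_k}{S_{k-1}}\geq\frac{b_k}{1+b_k/2+1/(kb_k)}.
\end{equation*}
Our choice of $\Lambda$ gives $b_L=L^{-1/2}$. For $k\geq L$ we thus have $b_k\le L^{-1/2}$ and $kb_k\geq L^{1/2}$, so the denominator is at most $1+\frac32L^{-1/2}$. Moreover, $p\le\sqrt\Lambda+1\le\sqrt\Lambda\,(1+L^{-1/2})$. We drop from \eqref{RS} the nonnegative terms with $k<L$. There are at most $L-1$ of them, and each has $w_k\le w_{n+1}$. This gives \eqref{LB}.
\end{proof}

\begin{rem}
Equality of intensities alone does not produce a bounded matching. The logarithm of \eqref{prod} is $o(M)$ as $M\to\infty$, because $\sum_i\beta_{i,k}<\infty$. For a homogeneous Poisson process, the corresponding logarithm is a positive multiple of $M$. Hence every such Poisson process is at infinite distance $W$ from every hyperbolic-type point process.
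\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
The intensity measure of an invariant matching is a diagonally invariant measure on $\mathbb{D}^2$ with locally finite marginals. By the mass transport principle for the unimodular group $G$ (see \cite{BS}), the two marginals of such a measure coincide. This forces $\nu-m=\nu'-n$.

Conversely, assume this equality and $n<m$, the case $n=m$ being trivial. The two-sided estimate follows from \eqref{UB} and from \eqref{LB} with $L=1$. Since $kw_k$ increases, we have $w_{n+i}\geq\frac{n+1}{n+i}\,w_{n+1}\geq w_{n+1}/i$ for $i\geq1$, whence
\begin{equation*}
\frac{w_{n+1}}{\delta_{n,m}}\le\frac1{\log(m-n+1)}.
\end{equation*}
After division by $\delta_{n,m}$, \eqref{UB} and \eqref{LB} therefore give bounds which depend only on $L$ and $m-n$. We let $m-n\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{rem}[The flat case]
Proposition \ref{bounds} and the estimates of Theorem \ref{main} hold for the Ginibre-type processes $\PP_m$ and $\PP_n$, with $a_k=k$ and $w_k=1/(2\sqrt k)$. The proof of the upper bound is unchanged. For the lower bound, take $\Lambda=a_L/L=1$, $p=1$, $\mathcal{L}=\partial\overline{\partial}$ and $\varphi(z)=\exp(-2\sqrt{1+|z|^2})$. Again $\log\varphi$ is $2p$-Lipschitz, and $\chi=\mathcal{L}\varphi/\varphi-\Lambda$ is bounded and vanishes at infinity. The densities $\sigma_{i,k}=|h_{i,k}|^2e^{-|z|^2}/\pi$ decay faster than exponentially in $i$ on compact sets, while $\beta_{i,0}\geq e^{-2\sqrt{i+2}}$ by Jensen's inequality. The rest of the argument is identical. In particular,
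\begin{equation*}
W(\PP_m,\PP_0)\sim W^G(\PP_m,\PP_0)\sim\sqrt m,\qquad m\to\infty.
\end{equation*}
\end{rem}

\begin{rem}[Geometric meaning]
Let $\mathrm{r}(k)$ be the radius of a disc containing $k$ particles on average. It equals $\sqrt k$ in the plane, where it is the semiclassical cyclotron radius at level $k$, and $\operatorname{arsinh}\sqrt{k/\alpha}$ in the Poincar\'e disc. In both cases $\mathrm{r}'(k)=w_k$, so
\begin{equation*}
\mathrm{r}(m+1)-\mathrm{r}(n+1)\le\delta_{n,m}\le\mathrm{r}(m)-\mathrm{r}(n).
\end{equation*}
\end{rem}

\section{Several hyperbolic Landau levels and Gaussian analytic series}
Fix $\nu>1/2$ and a nonempty set $J$ of indices $j\in\mathbb{N}$ with $\alpha_j=2(\nu-j)-1>0$. Let $\PP_J^{\nu}$ be the determinantal process with kernel $\sum_{j\in J}G_j^{\nu}$ with respect to $\lambda_\nu$, which fills all the levels in $J$. Unlike in the plane, the independent lowest-level processes matched with it have different field strengths.

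\begin{teo}\label{teomulti}
The processes $\PP_J^{\nu}$ and $\mathop{\ast}_{j\in J}\PP_0^{\nu-j}$ have an invariant matching of range
\begin{equation*}
R=\frac{\pi}{2}\sum_{j\in J}\sum_{k=1}^j\frac{1}{\sqrt{k(k+\alpha_j)}}.
\end{equation*}
In particular, if $2\nu$ is an integer, then a sample of $\PP_J^{\nu}$ is obtained by moving, at random and by a hyperbolic distance at most $R$, each zero in $\mathbb{D}$ of
\begin{equation*}
z\mapsto\prod_{j\in J}\det\Big(\sum_{i\geq0}Z_{j,i}\,z^i\Big).
\end{equation*}
Here $Z_{j,i}$ is an $\alpha_j\times\alpha_j$ matrix, and all the entries of all these matrices are independent standard complex Gaussian variables.
\end{teo}
\begin{proof}
We checked (R1)--(R3) in Section 3, so Proposition \ref{lower} applies and gives $W^G(\QQ_{u^{\uparrow}},\QQ_{u^{\downarrow}})\le R$. By Proposition \ref{metric}, there is an invariant matching of range $R$. For the window $u^{\uparrow}$, the kernel \eqref{kernel} does not depend on the angles, and \eqref{coh} shows that $\QQ_{u^{\uparrow}}=\PP_J^{\nu}$. By \eqref{explicit}, $U_j(\tau_z)e_0$ is the normalized reproducing kernel of $\HH_j$ at $z$. So the $j$-th term of \eqref{split} is $(\alpha_j/\pi)\int\varphi|f_j|^2d\lambda_{\nu-j}$, and $\QQ_{u^{\downarrow}}=\mathop{\ast}_{j\in J}\PP_0^{\nu-j}$.

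Finally, let $\alpha\geq1$ be an integer. By Krishnapur's theorem (\cite{Kri}), the zeros of the determinant of a power series with independent $\alpha\times\alpha$ standard complex Gaussian coefficients form the determinantal process with kernel $(\alpha/\pi)(1-z\overline{w})^{-\alpha-1}$ with respect to $(1-|z|^2)^{\alpha-1}dz$. For $\alpha=\alpha_j$, this is $\PP_0^{\nu-j}$.
\end{proof}

When $\nu$ is an integer, the highest level $m=\nu-1$ has $\alpha=1$. It is therefore a bounded perturbation of the zero set $\PP_0^1$ of the scalar Gaussian series of Peres and Vir\'ag (\cite{Per-Vir}), and Theorem \ref{main} gives the optimal displacement:
\begin{equation*}
W(\PP_{\nu-1}^{\nu},\PP_0^1)\sim\frac12\log\nu,\qquad\nu\to\infty.
\end{equation*}
Theorem \ref{main} excludes only invariant matchings between hyperbolic-type point processes of different intensities. We do not know whether non-invariant matchings of finite range exist between them.

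\begin{thebibliography}{99}
\bibitem{ABJ} L. D. Abreu, P. Balazs, S. Jak\v{s}i\'c. The affine ensemble: determinantal point processes associated with the $ax+b$ group. arXiv:2210.08214.
\bibitem{AGR} L. D. Abreu, K. Gr\"ochenig, J. L. Romero. Harmonic analysis in phase space and finite Weyl--Heisenberg ensembles. {\it J. Stat. Phys.} {\bf 174} (2019), 1104--1136.
\bibitem{APRT} L. D. Abreu, J. M. Pereira, J. L. Romero, S. Torquato. The Weyl--Heisenberg ensemble: hyperuniformity and higher Landau levels. {\it J. Stat. Mech.} (2017), 043103.
\bibitem{AR} K. Adhikari, N. K. Reddy. Hole probabilities for finite and infinite Ginibre ensembles. arXiv:1604.08363.
\bibitem{Bar} V. Bargmann. Irreducible unitary representations of the Lorentz group. {\it Ann. of Math.} {\bf 48} (1947), 568--640.
\bibitem{BS} I. Benjamini, O. Schramm. Percolation in the hyperbolic plane. {\it J. Amer. Math. Soc.} {\bf 14} (2001), 487--507.
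\bibitem{BB} M. Bj\"orklund, M. Byl\'ehn. Hyperuniformity and hyperfluctuations of random measures in commutative spaces. arXiv:2503.01567.
\bibitem{DM} L. Decreusefond, G. Moroz. Optimal transport between determinantal point processes and application to fast simulation. arXiv:2011.00822.
\bibitem{DZ} A. Dembo, O. Zeitouni. {\it Large Deviations Techniques and Applications}. Second edition, Springer, 1998.
\bibitem{DL} N. Demni, P. Lazag. The hyperbolic-type point process. {\it J. Math. Soc. Japan} {\bf 71} (2019), 1137--1152.
\bibitem{FL} M. Fenzl, G. Lambert. Precise deviations for disk counting statistics of invariant determinantal processes. arXiv:2003.07776.
\bibitem{Fol} G. B. Folland. {\it Harmonic Analysis in Phase Space}. Princeton University Press, 1989.
\bibitem{GK} V. Guillemin, D. Kazhdan. Some inverse spectral results for negatively curved 2-manifolds. {\it Topology} {\bf 19} (1980), 301--312.
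\bibitem{Hai-Hed} A. Haimi, H. Hedenmalm. The polyanalytic Ginibre ensembles. {\it J. Stat. Phys.} {\bf 153} (2013), 10--47.
\bibitem{Hai-Wen} A. Haimi, A. Wennman. A central limit theorem for fluctuations in polyanalytic Ginibre ensembles. arXiv:1612.07974.
\bibitem{Kos} E. Kostlan. On the spectra of Gaussian matrices. {\it Linear Algebra Appl.} {\bf 162--164} (1992), 385--388.
\bibitem{Kri} M. Krishnapur. From random matrices to random analytic functions. {\it Ann. Probab.} {\bf 37} (2009), 314--346.
\bibitem{LRY} R. Lachi\`eze-Rey, D. Yogeshwaran. Hyperuniformity and optimal transport of point processes. arXiv:2402.13705.
\bibitem{LE} C. K. Law, J. H. Eberly. Arbitrary control of a quantum electromagnetic field. {\it Phys. Rev. Lett.} {\bf 76} (1996), 1055--1058.
\bibitem{Laz} P. Lazag. Number variance for homogeneous determinantal processes on hyperbolic spaces. arXiv:2503.19197.
\bibitem{Mou} Z. Mouayn. Characterization of hyperbolic Landau states by coherent state transforms. {\it J. Phys. A} {\bf 36} (2003), 8071--8076.
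\bibitem{MMGC} M. Murphy, S. Montangero, V. Giovannetti, T. Calarco. Communication at the quantum speed limit along a spin chain. {\it Phys. Rev. A} {\bf 82} (2010), 022318.
\bibitem{Per-Vir} Y. Peres, B. Vir\'ag. Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process. {\it Acta Math.} {\bf 194} (2005), 1--35.
\bibitem{PH} D. Petz, F. Hiai. Logarithmic energy as an entropy functional. {\it Contemp. Math.} {\bf 217} (1998), 205--221.
\bibitem{Puk} L. Puk\'anszky. The Plancherel formula for the universal covering group of $SL(R,2)$. {\it Math. Ann.} {\bf 156} (1964), 96--143.
\bibitem{Shi} T. Shirai. Ginibre-type point processes and their asymptotic behavior. {\it J. Math. Soc. Japan} {\bf 67} (2015), 763--787.
\bibitem{ShiTak} T. Shirai, Y. Takahashi. Random point fields associated with certain Fredholm determinants I. {\it J. Funct. Anal.} {\bf 205} (2003), 414--463.
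\bibitem{Sos} A. Soshnikov. Determinantal random point fields. {\it Russian Math. Surveys} {\bf 55} (2000), 923--975.
\end{thebibliography}

\end{document}
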